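# How Much Faster Must the Follower Learn in Stochastic Stackelberg Games?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine the time-scale separation needed by the Stackelberg policy gradient algorithm in general-sum stochastic games with an entropy-regularized follower. The leader's step size $\alpha_t$ has to be compared with the *square* of the follower's step size $\beta_t$. In almost every game, a randomly initialized run with small steps fails with probability $O(\sup_t\sqrt{\alpha_t}/\beta_t)$. Conversely, there is an eight-state game with a strongly concave leader objective in which the iterates circle the equilibrium forever although $\alpha_t/\beta_t\to0$. Failure persists on an open set of games. For step sizes of order $t^{-a}$ and $t^{-b}$, the exact condition is $a>2b$. No power law that meets the usual stochastic approximation conditions satisfies it.**

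## I. Introduction

When players reach an equilibrium by learning, their relative learning rates can decide the outcome. In Stackelberg games, the customary rule is that the follower should learn faster, so that the leader eventually faces a best response. With step sizes $\alpha_t$ for the leader and $\beta_t$ for the follower, the rule reads $\alpha_t/\beta_t\to0$ [2]. For implicit gradient methods, such a separation is justified near a differential Stackelberg equilibrium [3], and globally when the follower's objective is strongly concave [4].

Our interest is in *stochastic* games, where the follower's objective is not concave. The Stackelberg policy gradient algorithm for these games was introduced in [5]. Das, Nortmann, Ratliff, Gupta and Mylvaganam [1] proved its convergence under the customary rule. Among other things, they assume that a matrix containing the inverse of the follower's Hessian is bounded over all parameters. However, this Hessian is singular somewhere in every game. A follower that starts far from its best response may therefore have to cross a wall on which the leader's update has a pole.

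Other work avoids these poles by changing the algorithm. Hessian-free hypergradients are developed in [6], [7], and penalty methods in [8], [9]. For general nonconvex lower levels, [10] uses inner loops and [11] shifts the Hessian. On the negative side, [12] constructs a limit cycle of gradient descent-ascent under an inner Polyak–Łojasiewicz condition, in the regime where the two learning rates are too close. To our knowledge, passage through the poles has not been analyzed.

In this paper, we ask how much faster the follower must learn in order to get through the wall. The answer is suggested by the recursion $D\mapsto D-\beta+\alpha/D$ for the distance $D>0$ to the wall. Its minimum value is $2\sqrt\alpha-\beta$, so the wall cannot be crossed when $\alpha>\beta^2/4$, however small $\alpha/\beta$ may be. The iterates then slide along the wall, where the pole makes the leader as fast as the follower. We prove that this sliding can last forever. We also prove that $\alpha_t\ll\beta_t^2$ suffices for the unmodified algorithm in almost every game, without assuming a bounded inverse Hessian or bounded iterates.

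Sections II and III describe the game and the algorithm. Section IV studies the Hessian and the dynamics near its singular set. Section V proves the two main theorems, and the appendix constructs the cycling game.

## II. Problem Formulation

*a) Game definition:* We use the model of [1]. A game consists of

- a finite state set $S$, and finite action sets $A_1$ (leader) and $A_2$ (follower) with at least two elements each;
- transition probabilities $\mathbb P(s'|s,a_1,a_2)$ and rewards $R_i(s,a_1,a_2)\in[0,1]$;
- a discount factor $\gamma\in(0,1)$, an initial distribution $\mu$ of full support, and a regularization weight $\lambda>0$.

*b) Policies and value functions:* Player $i$ uses the stationary policy $\pi_i(a_i|s)\propto e^{\theta_i(s,a_i)}$. To remove the redundancy of the softmax, we take $\theta_i$ in the Euclidean space $\Theta_i$ of arrays that sum to zero at each state. Let $\Pi_1$ be the compact set of all stationary leader policies. A bar denotes averaging over $a_1\sim\pi_1(\cdot|s)$. Put

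$$d(s)=\sum_{\tau\ge0}\gamma^\tau\Pr(s^\tau=s)\ge\mu(s),\qquad \omega(s,a_2)=d(s)\pi_2(a_2|s).$$

The value functions are

$$V_1=\langle\omega,\bar R_1\rangle,\qquad V_2=\langle\omega,\bar R_2-\lambda\log\pi_2\rangle .$$

They are bounded, and analytic in $(\pi_1,\theta_2)$ on a neighborhood of $\Pi_1\times\Theta_2$.

*c) Stackelberg equilibrium:* Let $\mathsf v(s)\in[0,(1+\lambda\log|A_2|)/(1-\gamma)]$ be the follower's regularized value from state $s$. We use two standard facts [13], [14]. First,

$$\frac{\partial V_2}{\partial\theta_2(s,a_2)}=\omega(s,a_2)\mathcal A(s,a_2),\qquad \mathcal A=\bar R_2-\lambda\log\pi_2+\gamma\bar{\mathbb P}\mathsf v-\mathsf v. \tag{1}$$

Second, $\mathcal A\equiv0$ exactly at the follower's unique optimal policy. We denote its parameter by $B(\theta_1)$. A Stackelberg equilibrium is given by a maximizer of

$$F(\theta_1)=V_1(\theta_1,B(\theta_1)).$$

## III. The Algorithm

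*a) The updates:* Write $\theta=(\theta_1,\theta_2)$ and $H=\nabla^2_{22}V_2$. The algorithm of [1], [5] is

$$\theta_1^{t+1}=\theta_1^t+\alpha_tG(\theta^t),\qquad \theta_2^{t+1}=\theta_2^t+\beta_t\nabla_2V_2(\theta^t), \tag{2}$$

where the step sizes are positive and

$$G=\nabla_1V_1-(\nabla^2_{12}V_2)\,H^{-1}\nabla_2V_1 .$$

As in [1], all derivatives are exact. The vector $G$ is unchanged by a linear change of the follower's coordinates.

*b) Successful runs:* We say that a run *succeeds* if it is defined for all $t$ and

$$\Delta_t:=\|\theta_2^t-B(\theta_1^t)\|\to0,\qquad \nabla F(\theta_1^t)\to0 .$$

A *random initialization* is a law for $\theta^0$ with a bounded, compactly supported density. The positive constants $c,C$ may change from line to line. They never depend on the step sizes.

## IV. Properties of the Hessian and Its Singular Set

We begin near the best response. Define the quadratic forms

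$$L_\theta(R)=\sum_{s,a_2}R(s,a_2)\nabla_{22}^2\,\omega(s,a_2),\qquad \xi^\top\mathcal I_\theta\xi=\sum_sd(s)\operatorname{Var}_{\pi_2(\cdot|s)}\xi(s,\cdot).$$

The Fisher matrix $\mathcal I_\theta$ is positive definite on $\Theta_2$. The first item below is a standard computation.

*Proposition 1:* The following hold in every game.

1. $H(\theta)=L_\theta(\bar R_2-\lambda\log\pi_2)-\lambda\mathcal I_\theta$, and the first term vanishes when $\theta_2=B(\theta_1)$.
2. $B$ and $\nabla F$ are bounded and Lipschitz. There are $r_0,m>0$ such that, on the tube $\mathcal T=\{\|\theta_2-B(\theta_1)\|\le r_0\}$,
$$-CI\preceq H\preceq-mI,\qquad \|G(\theta)-\nabla F(\theta_1)\|\le C\|\theta_2-B(\theta_1)\|.$$
3. For each $\theta_1$, the matrix $H(\theta_1,\theta_2)$ is singular for some $\theta_2$.

*Proof:* Let primes refer to another follower parameter $\theta_2'$. Then

$$V_2(\theta_1,\theta_2')=\langle\omega',\bar R_2-\lambda\log\pi_2\rangle-\lambda\sum_sd'(s)\,\mathrm{KL}\big(\pi_2'(\cdot|s)\,\|\,\pi_2(\cdot|s)\big).$$

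Differentiating twice at $\theta_2'=\theta_2$ gives the formula. If $\mathcal A\equiv0$, the first term telescopes to $\sum_s\mu(s)\mathsf v(s)$, which does not depend on $\theta_2'$.

This argument applies to every $\pi_1\in\Pi_1$. By the implicit function theorem, $B$ is an analytic function of $\pi_1\in\Pi_1$, and $G(\theta_1,B(\theta_1))=\nabla F(\theta_1)$. Item 2 follows because $\Pi_1$ is compact and the softmax has bounded derivatives.

If item 3 failed, $H(\theta_1,\cdot)$ would be negative definite everywhere. But a bounded function on $\Theta_2$ cannot be strictly concave. ∎

The next two lemmas describe the iterates inside and outside the tube.

*Lemma 1:* There is $c>0$ such that, if $\beta_t\le c$, $\alpha_t\le c\beta_t$ and $\sum_t\alpha_t=\infty$, every run that enters $\mathcal T$ succeeds.

*Proof:* Subscripts $t$ denote values at $\theta^t$. In $\mathcal T$, the vector $G_t$ is bounded and

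$$\Delta_{t+1}\le(1-m\beta_t)\Delta_t+C\alpha_t\|G_t\|.$$

Hence $\mathcal T$ is invariant for small $c$. By convexity of the square and Proposition 1,

$$\Delta_{t+1}^2\le(1-m\beta_t)\Delta_t^2+C\frac{\alpha_t^2}{\beta_t}\|G_t\|^2,$$

$$F_{t+1}\ge F_t+\frac{\alpha_t}2\big(\|\nabla F_t\|^2+\|G_t\|^2-C\Delta_t^2\big)-C\alpha_t^2\|G_t\|^2 .$$

For small $c$, the bounded quantity $F_t-\Delta_t^2$ therefore increases at each step by at least $\frac12(\alpha_t\|\nabla F_t\|^2+m\beta_t\Delta_t^2)$. These terms are thus summable, and $\liminf\|\nabla F_t\|=0$.

Since $\|\nabla F_t\|$ changes by $O(\alpha_t)$ per step, each descent from above $2\varepsilon$ to below $\varepsilon$ contributes at least $\varepsilon^3/C$ to the sum. So $\nabla F_t\to0$. The same argument with $\beta_t$ gives $\Delta_t\to0$. ∎

*Lemma 2:* Let $\theta_2^0$ range over a compact set. There are $c,C>0$ and a compact set $Q$ with the following property. If $\beta_t\le c$, then, however the leader moves, $\theta_2^t\in Q$ for all $t$, and

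$$V_2(\theta^{t+1})\ge V_2(\theta^t)+c\beta_t-C\|\theta_1^{t+1}-\theta_1^t\|\quad\text{whenever }\theta^t\notin\mathcal T. \tag{3}$$

*Proof:* Let $Q\subset\Theta_2$ be the compact convex set on which all entries are at least $-M$, with $M$ large. An entry below $1-M$ has probability at most $e^{1-M}$, so it increases by (1). The gradient (1) is bounded, so any entry moves by less than $1$ when $c$ is small. Thus $Q$ is invariant.

On the compact subset of $\Pi_1\times Q$ where $\|\theta_2-B\|\ge r_0$, the gradient $\nabla_2V_2$ does not vanish. Taylor's theorem gives (3). ∎

We next measure the set on which $H$ is nearly singular. Put $h=\max(1,\|H^{-1}\|)$, with $h=\infty$ where $H$ is singular. Call a game *regular* if for every closed ball $K$ there is $C$ such that

$$\operatorname{vol}\{\theta\in K:h(\theta)>M\}\le C/M\qquad\text{for all }M>0. \tag{4}$$

*Proposition 2:* Fix all data except $R_2$. For Lebesgue almost every $R_2$, the game is regular.

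*Proof:* We average over the rewards, following the idea of Wegner's estimate for random operators [15]. Fix $\theta\in K$. Use polar coordinates $R_2=\lambda\log\pi_2+rE$, where $\|E\|=1$ and $0\le r\le r_1$, with $r_1$ uniform over $K$.

Neither $L_\theta$ nor $\mathcal I_\theta$ depends on $R_2$. By Proposition 1, the eigenvalues of $\mathcal I_\theta^{-1/2}H\mathcal I_\theta^{-1/2}$ are $rx_j-\lambda$, with $x_j$ independent of $r$. If $h>M\ge1$, then $|rx_j-\lambda|\le C/M$ for some $j$. For large $M$, this forces $x_j\ge\lambda/(2r_1)$ and confines $r$ to an interval of length $O(1/M)$.

Let $\phi(M)$ be $M$ times the volume in (4). Integrating over $E$ and $\theta$ gives $\int\phi(M)\,dR_2\le C$. By Fatou's lemma, $\liminf_{M\to\infty}\phi(M)<\infty$ for almost every $R_2$.

For fixed $R_2$, the sets in (4) form a bounded, globally subanalytic family. The volume of such a family is a polynomial in globally subanalytic functions of the parameter and their logarithms [16]. Hence $\phi$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [17] and has a limit in $[0,\infty]$. The limit is finite for almost every $R_2$, which gives (4). Countably many balls suffice. ∎

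We now turn to the dynamics at the singular set. Suppose that, in some linear coordinates for the follower, $D(\theta)$ is a simple eigenvalue of the Hessian and the only one that vanishes on a given open set. Then $w=(DG,0)$ extends smoothly across the *wall* $\{D=0\}$. With $f=(0,\nabla_2V_2)$, the algorithm reads

$$\theta^{t+1}=\theta^t+\beta_tf(\theta^t)+\frac{\alpha_t}{D(\theta^t)}\,w(\theta^t). \tag{5}$$

Write $\partial_f$ for the derivative along $f$. A point of the wall is *blocking* if $\partial_fD<0<\partial_wD$. At such points we define, as in the theory of sliding modes [18], the *sliding field*

$$f_*=f-\frac{\partial_fD}{\partial_wD}\,w .$$

It is tangent to the wall, and it is unchanged when $w$ is multiplied by a positive function. A *blocking cycle* is a periodic orbit of $f_*$ that consists of blocking points and whose return map has all its multipliers in the open unit disc.

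*Proposition 3:* Let $\mathcal C$ be a blocking cycle and $\mathcal O$ a neighborhood of it. There are $c,C>0$ and a nonempty open set $\mathcal U$ such that the following hold whenever $\theta^0\in\mathcal U$, $\alpha_t$ is nonincreasing, and $C\beta_t^2\le\alpha_t\le c\beta_t$.

1. For all $t$, we have $\theta^t\in\mathcal O$ and $D(\theta^t)>0$. This persists under uniformly $C^2$-small perturbations of $(f,w,D)$, even after adjoining variables that neither move nor affect the unperturbed system.
2. If also $\alpha_t/\beta_t\to0$ and $\sum_t\beta_t=\infty$, the set of limit points of the unperturbed iterates is $\mathcal C$.

*Proof:* Since $\mathcal C$ is linearly stable, there is a smooth function $\Lambda\ge0$ on the wall near $\mathcal C$ that vanishes exactly on $\mathcal C$ and has $\partial_{f_*}\Lambda<0$ elsewhere. Extend it to be constant along the flow of $w$. Then $\partial_w\Lambda=0$, and $\partial_f\Lambda=\partial_{f_*}\Lambda$ on the wall.

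Choose $l$, $\rho$, $\eta$, $k>0$ sufficiently small, in this order, and put $\tilde\Lambda=\Lambda-\eta D$. Then $\mathcal N=\{\Lambda\le4l,\ |D|\le4\rho\}$ is a compact subset of $\mathcal O$ on which $|\tilde\Lambda-\Lambda|\le l/2$, and

$$\begin{aligned}&\partial_fD<-2k,\quad\partial_wD>2k&&\text{on }\mathcal N,\\ &\partial_f\tilde\Lambda<-2k,\quad\partial_w\tilde\Lambda<-2k&&\text{on }\mathcal N\cap\{\tilde\Lambda\ge l\}.\end{aligned}\tag{6}$$

Let $\mathcal U=\{\tilde\Lambda<l,\ \rho<D<2\rho\}\subset\mathcal N$. We show by induction that

$$\tilde\Lambda_t\le2l,\qquad\sqrt{k\alpha_t}\le D_t\le3\rho. \tag{7}$$

Take $C\ge1$, so that $\beta_t\le c$ and $\alpha_t\le c^2$. Then (7) holds at $t=0$ for small $c$. Under (7), we have $\sigma_t:=\alpha_t/D_t\le\sqrt{\alpha_t/k}$, so the step has length $O(c)$. By Taylor's theorem and (6), there is a constant $L$ such that, for small $c$,

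$$k\sigma_t-L\beta_t\le D_{t+1}-D_t\le L\sigma_t-k\beta_t. \tag{8}$$

If $C\ge L^2/k$, the left inequality gives

$$D_{t+1}\ge D_t+\frac{k\alpha_t}{D_t}-L\beta_t\ge2\sqrt{k\alpha_t}-L\beta_t\ge\sqrt{k\alpha_{t+1}} .$$

If $c<k\rho/L$, the right inequality shows that $D$ decreases whenever $D_t\ge\rho$. By (6), $\tilde\Lambda$ decreases whenever $\tilde\Lambda_t\ge l$. Below these two levels, a single short step cannot violate the upper bounds in (7). This completes the induction.

The argument uses only the strict inequalities (6) and uniform bounds on derivatives. It therefore applies to a perturbed system, with the same $\tilde\Lambda,\mathcal N,\mathcal U$ and with the perturbed $D$ in (7). This proves item 1.

For item 2, note that $\beta_t\le\alpha_t/\beta_t\to0$. By (8), $D$ eventually decreases by at least $k\beta_t/2$ whenever it exceeds any fixed positive level. Hence $D_t\to0$. Since $\partial_w\Lambda=0$ and $\sigma_t^2\le\alpha_t/k=o(\beta_t)$,

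$$\Lambda_{t+1}-\Lambda_t=\beta_t\big(\partial_f\Lambda(\theta^t)+o(1)\big).$$

It follows that $\Lambda_t\to0$. The same expansion holds for an angular coordinate along $\mathcal C$, extended to be constant along $w$. So the iterates go around $\mathcal C$ infinitely often, with steps tending to zero. ∎

The appendix shows that blocking cycles occur in actual games.

*Proposition 4:* There is a game with eight states, two actions per player, $\lambda=1$ and real (not yet normalized) rewards with the following properties.

1. The leader's action matters in only two states. As a function of the leader's mixed actions there, $F$ is strongly concave and has an interior maximizer.
2. After the leader's other parameters are dropped, there is a blocking cycle. Along it, the leader's policy winds once around the maximizer.

## V. Convergence and Cycling of the Algorithm

We first show that quadratic separation is sufficient.

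*Theorem 1:* Fix a regular game and a random initialization. There are $c,C>0$ such that, for all step sizes with $\beta_t\le c$ and $\sum_t\alpha_t=\infty$,

$$\Pr(\text{the run succeeds})\ge1-C\sup_t\frac{\sqrt{\alpha_t}}{\beta_t}.$$

*Proof:* We may assume $\alpha_t\le\beta_t^2$, since otherwise the bound is vacuous. Lemma 1 then applies, and it suffices to reach $\mathcal T$.

Let $n$ be the first index with $\sum_{t<n}\beta_t\ge T$. By (3) and the boundedness of $V_2$, we can fix $T$ so that the run enters $\mathcal T$ before time $n$ whenever the leader's path up to time $n$ has length at most $1$. By Lemma 2, the iterates lie in a fixed closed ball $K$ as long as this length is at most $1$.

On $K$, the identity $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$ gives

$$\|G(\theta)\|\le Ch(\theta),\qquad\|G(\theta)-G(\theta')\|\le Ch(\theta)h(\theta')\|\theta-\theta'\|. \tag{9}$$

The second bound holds even if a wall separates $\theta$ from $\theta'$. For a small constant $\eta\le1$, let $E_t$ be the set of initial points in the support for which

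$$\sum_{s<t}\alpha_sh(\theta^s)^2\le\eta .$$

By (9) and induction, on $E_t$ the iterates up to time $t$ are defined, the leader's path has length at most $C\eta\le1$, and $\theta^0,\dots,\theta^t\in K$. Thus every run starting in $E_n$ succeeds.

Consider two runs $\theta,\tilde\theta$ starting in $E_t$, with $t\le n$. For $s<t$, (9) gives

$$\|\theta^{s+1}-\tilde\theta^{s+1}\|\ge\big(1-C\beta_s-C\alpha_sh(\theta^s)h(\tilde\theta^s)\big)\|\theta^s-\tilde\theta^s\|.$$

By the Cauchy–Schwarz inequality, $\sum_{s<t}\alpha_sh(\theta^s)h(\tilde\theta^s)\le\eta$. For small $c$ and $\eta$, each factor is at least $1/2$, and their product is at least $e^{-2C(T+2)}$. So the map $\theta^0\mapsto\theta^t$ is injective on $E_t$, and its inverse has a uniformly bounded Lipschitz constant. The law of $\theta^t$ restricted to $E_t$ therefore has density at most $C$. By (4),

$$\mathbb E\big[\mathbf 1_{E_t}\min(1,\alpha_th(\theta^t)^2)\big]\le C\int_0^1\operatorname{vol}\{\theta\in K:h>\sqrt{x/\alpha_t}\}\,dx\le C\sqrt{\alpha_t}.$$

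Outside $E_n$, the random variables in brackets sum over $t<n$ to at least $\eta$. Markov's inequality now gives

$$\Pr(\theta^0\notin E_n)\le\frac C\eta\sum_{t<n}\sqrt{\alpha_t}\le\frac{C(T+1)}\eta\,\sup_t\frac{\sqrt{\alpha_t}}{\beta_t}.\qquad∎$$

*Remark 1:* If a successful run is bounded and the stationary points of $F$ are isolated, the run converges, because its steps tend to zero. This recovers the conclusion of [1], with the stated probability, without their Assumption 3 on the inverse Hessian.

We now show that the square cannot be improved.

*Theorem 2:* For every $\kappa>0$, there are a game with eight states and two actions per player, a constant $c>0$, and a nonempty open set $\mathcal U$ with the following properties. The game satisfies item 1 of Proposition 4. Moreover, suppose that $\theta^0\in\mathcal U$, $\alpha_t$ is nonincreasing, and

$$\kappa\beta_t^2\le\alpha_t\le c\beta_t\qquad\text{for all }t.$$

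1. The run is defined for all $t$, and $\inf_t\Delta_t>0$ and $\inf_t\|\nabla F(\theta_1^t)\|>0$. The same holds in every game with sufficiently close rewards and transition probabilities.
2. If also $\alpha_t/\beta_t\to0$ and $\sum_t\beta_t=\infty$, the iterates in the original game are bounded. Their limit set is a closed curve along which the leader's policy winds around its Stackelberg policy.

*Proof:* Start from the game of Proposition 4. Replace its rewards by $\frac12+\lambda_1R_1$ and $\frac12+\lambda R_2$, and use the regularization weight $\lambda$. For small $\lambda_1,\lambda>0$, the rewards lie in $(0,1)$. The only effect on (2) is to replace $(\alpha_t,\beta_t)$ by $(\lambda_1\alpha_t,\lambda\beta_t)$.

On the cycle $H$ is singular, so $\theta_2\ne B(\theta_1)$. Also $\nabla F\ne0$ there, by Proposition 4. Choose a bounded neighborhood $\mathcal O$ on which both quantities are bounded away from zero. Taking $\lambda$ small and then $c$ small, the rescaled step sizes satisfy the hypothesis of Proposition 3. This proves both items for the original game.

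In a nearby game, the leader's six other parameters may move. However, $f,w,D,B$ and $\nabla F$ depend smoothly on the game data, and depend on these parameters only through $\pi_1\in\Pi_1$. They are therefore uniformly $C^2$-close to their original values. The perturbation statement of Proposition 3 applies. ∎

*Corollary 1:* Let $0<b<a\le1$, $\alpha_t=(t+t_0)^{-a}$ and $\beta_t=(t+t_0)^{-b}$. The success probability tends to $1$ as $t_0\to\infty$, for every regular game and every random initialization, if and only if

$$a>2b .$$

If $a\le2b$, the success probability is zero for all large $t_0$, on an open set of games and for a suitable random initialization.

*Proof:* If $a>2b$, Theorem 1 bounds the failure probability by $Ct_0^{-(a-2b)/2}$. If $a\le2b$, apply Theorem 2 with $\kappa=1$ and an initialization supported in $\mathcal U$. The resulting open set contains regular games by Proposition 2. ∎

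*Remark 2:* Assumption 1 of [1] requires $\sum\alpha_t=\infty$, $\sum\beta_t^2<\infty$ and $\alpha_t/\beta_t\to0$. For power laws this means $\frac12<b<a\le1$, so always $a<2b$. With such steps, the cycling runs satisfy every assumption of [1] except Assumption 3, once the leader's inert parameters are dropped. That assumption therefore cannot be removed from their theorem.

*Remark 3:* The proof of Theorem 1 needs quadratic separation only before time $n$. Afterwards $\alpha_t\le c\beta_t$ suffices. Theorem 2 shows that, without quadratic separation, this initial phase may never end. We do not claim almost sure success for a fixed schedule, and we do not treat sampled gradients.

## Appendix I: Construction of the Cycling Game

We prove Proposition 4. The construction has three small parameters $\delta$, $\epsilon$, $\nu$, chosen in this order. We identify $\mathbb R^2$ with $\mathbb C$ and put $e_j=e^{i\pi j/3}$ for $j\in\mathbb Z_6$. Then $e_{j+3}=-e_j$ and, for every unit vector $n$,

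$$\sum_je_je_j^\top=3I,\qquad\sum_j\langle e_j,n\rangle^2e_je_j^\top=\tfrac34(I+2nn^\top). \tag{10}$$

*a) The game:* There are two *hubs* $k=1,2$ and six *spokes* $j\in\mathbb Z_6$. All actions are $\pm1$, the distribution $\mu$ is uniform, and $\gamma=1/(1+\epsilon^2)$. Attach to each state $s$ a vector $m_s\in\mathbb R^2$: it is $(\epsilon/\delta)e_j$ at spoke $j$, $(\epsilon/\delta)(1,1)$ at hub 1, and $(\epsilon/\delta)(-1,1)$ at hub 2.

From state $s$, the game jumps to hub $k$ with probability $\nu(1+a_2m_{s,k})$. If no jump occurs, a spoke stays where it is, and hub $k$ moves to spoke $j$ with probability $(1+a_2e_{j,k})/6$. The leader receives $-a_2$ at the spokes. The follower receives $a_1/(\gamma\nu)$ at the hubs. All other rewards are zero.

*b) The value functions:* Write $\theta_2(s,\pm1)=\pm z_s$ and, at the hubs, $\theta_1(k,\pm1)=\pm u_k$. Put $q=\delta^{-1}\tanh u\in\mathbb R^2$. The follower's entropy at $s$ is $\log2+\mathcal E(z_s)$, where

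$$\mathcal E(z)=\log\cosh z-z\tanh z,\qquad\mathcal E'(z)=-z\operatorname{sech}^2z.$$

Hubs are entered only by jumps, so $d(k)=\frac18+\gamma\nu\sum_sd(s)(1+m_{s,k}\tanh z_s)$. Hence, up to a function of $q$ alone, which does not affect (2),

$$V_2=\sum_sd(s)\big[\delta\langle m_s,q\rangle\tanh z_s+\mathcal E(z_s)\big].$$

This expression and $V_1$ are analytic in $\nu$ at $\nu=0$. Nondegenerate best responses, strong concavity with an interior maximizer, and blocking cycles all persist under small smooth perturbations. It therefore suffices to treat these two functions at $\nu=0$.

Write $z=p_k$ at hub $k$ and $z=\epsilon v_j$ at spoke $j$. Put

$$P=\tanh p\in\mathbb R^2,\qquad g_j=\tfrac43+\tfrac16\langle e_j,P\rangle,\qquad\ell_j=\langle e_j,q\rangle-v_j .$$

At $\nu=0$, we have $8d=1$ at the hubs and $8d=\epsilon^{-2}g_j+1$ at spoke $j$. So $W=8V_2$ and $U=8\epsilon V_1$ satisfy

$$\begin{aligned}W&=\mathcal E(p_1)+\mathcal E(p_2)+\sum_jg_j\big(\langle e_j,q\rangle v_j-\tfrac12v_j^2\big)+\epsilon\langle(1+i)P,q\rangle+O(\epsilon^2),\\ U&=-\sum_jg_jv_j+O(\epsilon^2).\end{aligned}\tag{11}$$

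The remainders are jointly analytic in $\epsilon$ and the other variables, so they may be differentiated. Up to a positive constant, the field $f$ is

$$\dot q=0,\qquad\dot v_j=g_j\ell_j+O(\epsilon^2),\qquad\dot p=\epsilon^2\nabla_pW. \tag{12}$$

*c) The leader's objective:* The function $x\tanh z+\mathcal E(z)$ is maximized at $z=x$, with value $\log\cosh x$. So the best response has $v_j=\langle e_j,q\rangle$. Opposite spokes then have equal values, which gives $p=\epsilon(1-i)q$. By (10),

$$F=-\frac1{48\epsilon^2}\sum_j\langle e_j,P\rangle\tanh(\epsilon\langle e_j,q\rangle)=-\frac{|q|^2}{16}+O(\epsilon^2)$$

in $C^2$ on the square $|q_k|\le1/\delta$. This proves item 1, with a maximizer near $q=0$.

*d) The wall:* Take $\epsilon=0$ and consider the subspace

$$\mathcal M=\{p=0,\ v_j=\langle e_j,y\rangle\text{ for some }y\in\mathbb C\}.$$

On $\mathcal M$, write $q-y=rn$ with $n=e^{i\varphi}$, so that $\ell_j=r\langle e_j,n\rangle$. The Hessian of $W$ in $(p,v)$ has blocks $W_{pp}=-I$, $W_{vv}=-\frac43I$ and $W_{pv_j}=\ell_je_j/6$. By (10), the Schur complement of $W_{vv}$ is

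$$\Sigma=-I+\frac1{48}\sum_j\ell_j^2e_je_j^\top=-I+\frac{r^2}{64}(I+2nn^\top). \tag{13}$$

At $r=r_*:=8/\sqrt3$, it equals $-\frac23(I-nn^\top)$. So the largest eigenvalue $D$ of the Hessian vanishes there, is simple, and satisfies $\partial_rD>0$. The $p$-component of a kernel vector can be taken to be $n$. Near compact parts of this set, the wall is a hypersurface that depends analytically on $\epsilon$.

We now compute $w$ on the wall for small $\epsilon>0$. Let $\xi$ be an analytic choice of kernel vector extending the one above. Denote its $v$-components by $\xi_j$, and put $\zeta=\partial_\xi P$. The rows of the kernel equation that belong to $v$ give $g_j\xi_j=\ell_j\langle e_j,\zeta\rangle/6+O(\epsilon^2)$. Therefore

$$\partial_\xi(g_jv_j)=\tfrac16\langle e_j,q\rangle\langle e_j,\zeta\rangle+O(\epsilon^2).$$

Sums that are cubic in the $e_j$ vanish. Thus (10) and (11) give

$$\partial_\xi\nabla_qW=\epsilon(1+i)\zeta+O(\epsilon^2),\qquad\partial_\xi U=-\tfrac12\langle q,\zeta\rangle+O(\epsilon^2).$$

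On the wall, $D$ times the inverse Hessian extends to $\xi\xi^\top/\|\xi\|^2$. Also, a gradient in $u$ moves $q$ along a positive multiple of $\Gamma\nabla_q$, where $\Gamma=\operatorname{diag}\big((1-\delta^2q_k^2)^2\big)$. Hence $w$ is a positive multiple of the field

$$\dot q=\langle q,\zeta\rangle\,\Gamma(1+i)\zeta+O(\epsilon),\qquad\dot v=0,\qquad\dot p=0. \tag{14}$$

By (12) and (14), the sliding field extends analytically to $\epsilon=0$ wherever (14) is transverse to the wall. In this limit $p$ is constant. We find its periodic orbit by two applications of the method of averaging [19].

*e) The cycle at $\epsilon=0$, $p=0$:* The component $v^\perp$ of $v$ orthogonal to all vectors $(\langle e_j,y\rangle)_j$ obeys $\dot v^\perp=-\frac43v^\perp$. It contributes four stable multipliers, so we may work in $\mathcal M$. On the wall put

$$x=y+ir_*n,\qquad\text{so that}\qquad q=x+(1-i)r_*n,$$

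and restrict to $|x|\le1$. There $\zeta=n$, $\langle q,n\rangle\ge r_*-1>0$, and $\Gamma=I+O(\delta^2)$. So (12) decreases $r$ and, for small $\delta$, (14) increases it. All these points are blocking.

Along the sliding field, $\dot y=\frac43r_*n$, the velocity $\dot q$ is parallel to $\Gamma(1+i)n$, and $\dot q-\dot y=r_*\dot\varphi\,in$. Taking components along $n$ and $in$ gives $\dot\varphi=4/(3\chi)$, where

$$\chi=\frac{\langle\Gamma(1+i)n,n\rangle}{\langle\Gamma(1+i)n,in\rangle}=1-2\delta^2\operatorname{Re}(q^2)\cos2\varphi+O(\delta^4).$$

Consequently,

$$\frac{dx}{d\varphi}=r_*(\chi-1)n=-\delta^2r_*\big(e^{3i\varphi}+e^{-i\varphi}\big)\operatorname{Re}(q^2)+O(\delta^4).$$

For fixed $x$, the function $\operatorname{Re}(q^2)$ is a trigonometric polynomial of degree two in $\varphi$. Its coefficient of $e^{i\varphi}$ is $(1-i)r_*x$. The return map is therefore

$$x\mapsto x-2\pi\delta^2r_*^2(1-i)x+O(\delta^4)\quad\text{in }C^1.$$

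For small $\delta$, it has a fixed point $x=O(\delta^2)$ with both multipliers in the open unit disc. Along this orbit, $q=(1-i)r_*e^{i\varphi}+O(\delta^2)$ winds once around $0$. Fix such a $\delta$.

*f) The cycle for $\epsilon>0$:* Put $Z=(x,v^\perp)$. On the section $\varphi=0$ of the full wall, the return map has the form

$$(Z,p)\mapsto\big(\Phi(Z,p,\epsilon),\ p+\epsilon^2\Psi(Z,p,\epsilon)\big),\qquad\Psi=\int\nabla_pW\,dt,$$

with $\Phi,\Psi$ smooth and the integral taken over one turn. By e), $\Phi_Z$ has spectral radius less than one at the orbit just found. So for $\epsilon=0$ and small $p$, there is a periodic orbit $Z(p)$ depending smoothly on $p$. Let $\bar\Psi(p)=\Psi(Z(p),p,0)$. From (11),

$$\bar\Psi(p)=\operatorname{diag}(\operatorname{sech}^2p_k)\oint\Big(-p-\frac1{12}\sum_{j=0}^2\ell_j^+\ell_j^-e_j\Big)dt,\qquad\ell_j^\pm=\ell_j\pm\ell_{j+3}.$$

Since $\ell_j^+=-(v_j+v_{j+3})$, equation (12) gives

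$$\dot\ell_j^+=-\tfrac43\ell_j^+-\tfrac16\langle e_j,P\rangle\ell_j^- .$$

Multiplying by $\ell_j^+$ and integrating over a period yields $\|\ell_j^+\|_{L^2}\le\frac18|\langle e_j,P\rangle|\,\|\ell_j^-\|_{L^2}$. In particular, $\bar\Psi(0)=0$. At $p=0$ we have $\ell_j^-=2\ell_j$, so the Cauchy–Schwarz inequality and (13) give

$$\langle p,\bar\Psi(p)\rangle\le\oint p^\top\Sigma p\,dt+o(|p|^2)=-\frac23\oint\langle p,in\rangle^2dt+o(|p|^2),$$

where the integrals are along the orbit at $p=0$. Because $n$ makes a full turn, the last quadratic form is negative definite. Both eigenvalues of $\bar\Psi'(0)$ thus have negative real part.

The matrix $\bar\Psi'(0)$ is the Schur complement of $\Phi_Z-I$ in the Jacobian of $(\Phi-Z,\Psi)$. By the implicit function theorem, the return map has a fixed point for every small $\epsilon$. Six of its multipliers are close to the eigenvalues of $\Phi_Z$. A number $1+\epsilon^2\sigma$ is a multiplier exactly when

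$$\det\begin{pmatrix}\Phi_Z-(1+\epsilon^2\sigma)I&\Phi_p\\ \Psi_Z&\Psi_p-\sigma I\end{pmatrix}=0.$$

As $\epsilon\to0$, this determinant tends to $\det(\Phi_Z-I)\det(\bar\Psi'(0)-\sigma I)$. The remaining two multipliers are therefore $1+\epsilon^2(\sigma+o(1))$, with $\sigma$ an eigenvalue of $\bar\Psi'(0)$.

For small $\epsilon>0$, all eight multipliers lie in the open unit disc. By continuity, the orbit consists of blocking points and winds once around the maximizer found in c). Fixing $\epsilon$ and then taking $\nu>0$ small completes the proof. ∎
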